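\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}}

\begin{document}

\title[Overlap concentration by completing the square]{Overlap concentration in the high-temperature Curie--Weiss random field model by completing the square}
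\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the theorem of Li, Sandhu and Shi that the overlap in the Curie--Weiss random field model has annealed sub-Gaussian tails for $0<\beta<1$. Completing the square bounds the Gibbs measure pointwise by an explicit weight times a product measure. The theorem then follows from Hoeffding's bound for independent signs and the convexity of the exponential. The proof gives explicit constants for every system size, and it applies to i.i.d.\ fields of any law.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\bh=(h_1,\dots,h_n)$ have i.i.d.\ entries with law $\calD$, and let $\beta>0$. The Curie--Weiss random field (CWRF) model is the random probability measure
\[
 \mu_\bh(\sigma)\;\propto\;\exp\Big\{\frac{\beta^2}{2n}\Big(\sum_{i=1}^n\sigma_i\Big)^2+\sum_{i=1}^n h_i\sigma_i\Big\},
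 \qquad \sigma\in\{-1,1\}^n .
\]
Given $\bh$, draw two replicas $\sigma,\tau$ independently from $\mu_\bh$. Their overlap is
\[
 R_{\sigma,\tau}=\frac1n\sum_{i=1}^n\sigma_i\tau_i .
\]
For $0<\beta<1$ and a particular family of Gaussian fields, Li, Sandhu and Shi \cite[Theorem~1.1]{LSS26} proved that the overlap has sub-Gaussian fluctuations of order $n^{-1/2}$ around a deterministic value. We derive their theorem directly from the corresponding fact for independent signs.

\subsection{Motivation}
An exponential moment of the squared overlap deviation is the input to the interpolation method for the Sherrington--Kirkpatrick (SK) model at high temperature \cite[\S1.4]{Tal11}. There the interpolation ends at a product measure, for which the estimate takes a few lines. For the planted SK model that arises in the analysis of sampling algorithms \cite{DLSS26}, it ends at a CWRF model instead \cite[\S1.1]{LSS26}. Our purpose is to show that this endpoint costs only a few lines more.

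\subsection{Main result}
Fix $0<\beta<1$. The map $x\mapsto\E\tanh(\beta^2x+h_1)$ is a contraction of $\R$, so there is exactly one pair $(m,q)$ with
\begin{equation}\label{eq:mq}
 m=\E\tanh(\beta^2m+h_1),\qquad q=\E\tanh^2(\beta^2m+h_1).
\end{equation}

\begin{theorem}[Sub-Gaussian overlap for i.i.d.\ fields]\label{thm:main}
Let $0<\beta<1$, let $\calD$ be any probability law on $\R$, and let $q$ be given by \eqref{eq:mq}. For every $n\ge1$,
\begin{equation}\label{eq:main}
 \E\an{\exp\Big\{\frac{1-\beta^2}{8}\,n(R_{\sigma,\tau}-q)^2\Big\}}\le\sqrt{\frac{2}{1-\beta^2}}\,,
\end{equation}
where $\an{\cdot}$ is the average over $(\sigma,\tau)\sim\mu_\bh\otimes\mu_\bh$ and $\E$ is the average over $\bh$.
\end{theorem}

The fields of \cite{LSS26} are indexed by $t\ge0$. They are defined through a solution $(m^*,q^*)$ of
\begin{equation}\label{eq:star}
 m^*=\E\tanh\big(\beta^2m^*+t+\sqrt{\beta^2q^*+t}\;g\big),\qquad
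 q^*=\E\tanh^2\big(\beta^2m^*+t+\sqrt{\beta^2q^*+t}\;g\big),
\end{equation}
where $g\sim\calN(0,1)$. The right-hand sides define a continuous map of $[-1,1]\times[0,1]$ into itself, so a solution exists by Brouwer's theorem.

\begin{corollary}[The theorem of Li, Sandhu and Shi]\label{cor:lss}
Let $t\ge0$ and $0<\beta<1$. Let $(m^*,q^*)$ be any solution of \eqref{eq:star}, and let $\calD=\calN(t,\beta^2q^*+t)$. For every $n\ge1$,
\[
 \E\an{e^{\lambda n(R_{\sigma,\tau}-q^*)^2}}\le2,
 \qquad\text{where}\quad
 \lambda=\frac{1-\beta^2}{8\log_2\big(2/(1-\beta^2)\big)}>0 .
\]
\end{corollary}

The constant $\lambda$ depends on neither $n$ nor $t$.

\subsection{Notation}
We write $M_\sigma=\frac1n\sum_i\sigma_i$ for the magnetization, and abbreviate the two squared deviations as
\[
 U_\sigma=\frac n2(M_\sigma-m)^2,\qquad X=\frac n2(R_{\sigma,\tau}-q)^2 .
\]
The mean-field product measure is
\[
 \nu_\bh(\sigma)=\prod_{i=1}^n\frac{e^{(\beta^2m+h_i)\sigma_i}}{2\cosh(\beta^2m+h_i)} .
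\]
Under $\nu_\bh$ the spin $\sigma_i$ has mean $\tanh(\beta^2m+h_i)$. The average over $(\sigma,\tau)\sim\nu_\bh\otimes\nu_\bh$ is denoted by $\an{\cdot}_0$.

\subsection{Related work}
We describe the earlier proof and the origin of our ingredients. None of the results in this subsection is assumed in the proofs.

\paragraph{Overlap concentration}
The only earlier proof of the bound in Corollary~\ref{cor:lss} that we know is the one in \cite{LSS26}. It writes the quenched exponential moment as a ratio of a three-dimensional and a two-dimensional integral, and studies the maximizer and Hessian of the rate function. It then performs a Laplace approximation on an event of high probability, and reaches the annealed bound through moment estimates.

For independent spins the estimate is classical. Lemma~\ref{lem:signs} below is Hoeffding's lemma \cite{Hoe63} followed by Gaussian linearization of a square. Such a bound is the starting point of Lata{\l}a's argument for the SK model; see \cite[\S1.4]{Tal11} and the refinement by Kusuoka and Nakajima \cite{KN26}.

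\paragraph{Approximation by product measures}
Centering a mean-field interaction at its self-consistent value is also a standard device. For models without disorder, Ben Arous and Zeitouni \cite{BAZ99} compare the full Gibbs measure with the mean-field product measure. They show that the relative entropy stays bounded when the variational problem has a unique, nondegenerate optimizer. Lemma~\ref{lem:dom} is an elementary comparison in the same spirit. For the CWRF model, Kabluchko and L\"owe \cite{KL24} prove that small marginals are close to product measures.

The idea of transferring overlap concentration from a product measure is raised in \cite[\S1.5]{LSS26}, and set aside there because \cite{KL24} controls too few coordinates. Our contribution is a way to carry out this transfer on all $n$ coordinates and for all $0<\beta<1$.

\paragraph{Functional inequalities}
For $\beta<1$ the measure $\mu_\bh$ satisfies Poincar\'e and logarithmic Sobolev inequalities uniformly in $\bh$ \cite{BB19,EKZ22,GMP26}. These give concentration around the quenched mean $\an{R_{\sigma,\tau}}$. A proof along those lines must also control the fluctuations of that mean and its distance from $q$. The argument below treats the spins and the field together, so these steps do not arise.

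\subsection{Proof overview}
There are two steps.

\paragraph{Passing to independent spins}
Completing the square gives $\mu_\bh(\sigma)\le e^{\beta^2U_\sigma}\nu_\bh(\sigma)$. Under $\E\an{\cdot}_0$, the magnetization and the overlap are averages of i.i.d.\ signs with means exactly $m$ and $q$. Hence $e^{aU_\sigma}$ and $e^{aX}$ have bounded expectations under this law for each $a<1$.

\paragraph{Cancelling the weights}
A direct change of measure in both replicas produces the weight $e^{\beta^2(U_\sigma+U_\tau)}$. Its two factors are dependent through $\bh$, and separating them by Cauchy--Schwarz would require $2\beta^2<1$. Instead we use the comparison to bound the exponential moments, under the Gibbs measure, of
\[
 (a-\beta^2)U_\sigma,\qquad (a-\beta^2)U_\tau,\qquad aX-\beta^2U_\sigma-\beta^2U_\tau .
\]
When $\beta^2<a<1$, a convex combination of these three variables is a positive multiple of $X$, which proves the theorem.

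\section{Comparison with a product measure}\label{sec:lemmas}

This section contains the two facts that we need. The first holds for every realization of the field.

\begin{lemma}[Completing the square]\label{lem:dom}
For all $\bh\in\R^n$ and $\sigma\in\{-1,1\}^n$, we have $\mu_\bh(\sigma)\le e^{\beta^2U_\sigma}\nu_\bh(\sigma)$.
\end{lemma}

\begin{proof}
Since $\frac n2M_\sigma^2=U_\sigma+m\sum_i\sigma_i-\frac n2m^2$, the measure $\mu_\bh(\sigma)$ is proportional to $e^{\beta^2U_\sigma}\nu_\bh(\sigma)$. Thus
\[
 \mu_\bh(\sigma)=\frac{e^{\beta^2U_\sigma}\nu_\bh(\sigma)}{\sum_\rho e^{\beta^2U_\rho}\nu_\bh(\rho)} .
\]
The denominator is at least $1$, because $U_\rho\ge0$ and $\nu_\bh$ is a probability measure.
\end{proof}

\begin{lemma}[Squared sums of independent signs]\label{lem:signs}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with values in $\{-1,1\}$, and let $S=n^{-1/2}\sum_i(\xi_i-\E\xi_i)$. Then $\E e^{aS^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$.
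\end{lemma}

\begin{proof}
The function $\psi(s)=\log\E e^{s(\xi_1-\E\xi_1)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a sign under a tilted law, so $\psi''\le1$ and $\psi(s)\le s^2/2$. Therefore $\E e^{sS}=e^{n\psi(s/\sqrt n)}\le e^{s^2/2}$ for all real $s$. With $g\sim\calN(0,1)$ independent of $S$,
\[
 \E e^{aS^2/2}=\E e^{\sqrt a\,gS}\le\E e^{ag^2/2}=(1-a)^{-1/2}.\qedhere
\]
\end{proof}

\section{The annealed exponential moment for \texorpdfstring{$0<\beta<1$}{0 < beta < 1}}\label{sec:proof}

We now combine the two lemmas, and then specialize to Gaussian fields.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps=(1-\beta^2)/2$ and $a=\beta^2+\eps=1-\eps$.

\ppart{The product measure}
Under $\E\an{\cdot}_0$ the triples $(h_i,\sigma_i,\tau_i)$ are i.i.d. By \eqref{eq:mq}, the sign $\sigma_i$ has mean $m$ and the sign $\sigma_i\tau_i$ has mean $q$. Lemma~\ref{lem:signs}, applied with $\xi_i=\sigma_i$ and with $\xi_i=\sigma_i\tau_i$, gives
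\begin{equation}\label{eq:product}
 \E\an{e^{aU_\sigma}}_0\le\eps^{-1/2},\qquad \E\an{e^{aX}}_0\le\eps^{-1/2}.
\end{equation}

\ppart{The Gibbs measure}
Define
\[
 Y_1=\eps U_\sigma,\qquad Y_2=\eps U_\tau,\qquad Y_3=aX-\beta^2U_\sigma-\beta^2U_\tau .
\]
Each of $Y_1,Y_2$ involves one replica, and we apply Lemma~\ref{lem:dom} to that replica only. For $Y_3$ we apply it to both. With \eqref{eq:product}, this gives
\begin{equation}\label{eq:three}
 \E\an{e^{Y_1}}=\E\an{e^{Y_2}}\le\E\an{e^{aU_\sigma}}_0\le\eps^{-1/2},
 \qquad
 \E\an{e^{Y_3}}\le\E\an{e^{aX}}_0\le\eps^{-1/2}.
\end{equation}

\ppart{Convexity}
Since $2\beta^2+\eps\le2a$ and $X\ge0$,
\[
 \frac{\eps X}{2}\le\frac{\eps aX}{2\beta^2+\eps}=\frac{\beta^2Y_1+\beta^2Y_2+\eps Y_3}{2\beta^2+\eps}.
\]
The right-hand side is a convex combination of $Y_1,Y_2,Y_3$. The convexity of the exponential and \eqref{eq:three} therefore give $\E\an{e^{\eps X/2}}\le\eps^{-1/2}$, which is \eqref{eq:main}.
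\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lss}]
For $\calD=\calN(t,\beta^2q^*+t)$, which is a point mass if the variance vanishes, \eqref{eq:star} says that $(m^*,q^*)$ solves \eqref{eq:mq}. So Theorem~\ref{thm:main} applies with $q=q^*$. Let $L=\log_2\big(2/(1-\beta^2)\big)\ge1$. By Jensen's inequality and \eqref{eq:main},
\[
 \E\an{e^{\lambda n(R_{\sigma,\tau}-q^*)^2}}
 \le\Big(\E\an{e^{L\lambda n(R_{\sigma,\tau}-q^*)^2}}\Big)^{1/L}
 \le\big(2^{L/2}\big)^{1/L}\le2.\qedhere
\]
\end{proof}

\section{Extending the bound to two correlated fields}\label{sec:two}

Li, Sandhu and Shi ask how the overlap behaves when the field of one replica is perturbed by an Ornstein--Uhlenbeck flow \cite[\S1.1]{LSS26}. For $0<\beta<1$, the proof above gives the center of this overlap and sub-Gaussian tails around it.

\begin{proposition}[Sub-Gaussian cross-overlap]\label{prop:two}
Let $0<\beta<1$, and let $(h_i,h_i')_{i\le n}$ be i.i.d.\ pairs whose two marginals both equal $\calD$. Given the fields, draw $(\sigma,\tau)\sim\mu_\bh\otimes\mu_{\bh'}$. Then \eqref{eq:main} holds, with $\E$ averaging over both fields and with $q$ replaced by
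\[
 q'=\E\big[\tanh(\beta^2m+h_1)\tanh(\beta^2m+h_1')\big].
\]
\end{proposition}

\begin{proof}
Let $\an{\cdot}_0$ now denote the average over $\nu_\bh\otimes\nu_{\bh'}$, and define $X$ with $q'$ in place of $q$. Under $\E\an{\cdot}_0$ the pairs $(\sigma_i,\tau_i)$ are i.i.d. Both $\sigma_i$ and $\tau_i$ have mean $m$, and $\sigma_i\tau_i$ has mean $q'$. So \eqref{eq:product} still holds. Lemma~\ref{lem:dom} applies to each replica with its own field, which gives \eqref{eq:three}. The convexity step is unchanged.
\end{proof}

The Ornstein--Uhlenbeck perturbation at time $s\ge0$ is the case in which $\calD$ is Gaussian and $(h_1,h_1')$ is jointly Gaussian with correlation $e^{-s}$. The constants in the bound do not depend on $s$.

\end{document}
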